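# THE PRICE OF OVERSHOOTING: DATA FROM TWO LINEAR MECHANISMS ARE HARD TO FIT WITH $n^{1-\varepsilon}$ MECHANISMS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Suppose $n$ observations are generated without noise by two linear mechanisms. Finding the two is NP-hard. A natural remedy is to overshoot: fit $K\gg2$ mechanisms and charge each observation only for its best match. Overshooting lowers the loss even on pure noise, because $K$ constants already quantize the response. We prove that, in the worst case, it does no more than this. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no polynomial-time algorithm finds $K\le n^{1-\varepsilon}$ affine mechanisms whose loss is at most $1-\varepsilon$ times that of the best $K$ constants. This holds even when the switching rule is known to be the maximum. The factor and the exponent are both optimal. As a consequence, an intersection of two halfspaces is hard to learn weakly by any function of polynomially many halfspaces, where Khot and Saket had shown this for constantly many. The proof rests on a gap amplification that preserves an exact fit by two mechanisms. Each round roughly squares the dimension and cubes the probability of a spurious fit.

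## 1 INTRODUCTION

A multi-mechanism regression explains each observation $(\boldsymbol x_i,y_i)\in\mathbb R^d\times\mathbb R$ by one of $K$ affine functions. When nothing is assumed about which function applies where, the fit is measured by

$$\ell=\sum_{i=1}^n\rho_i^2,\qquad \rho_i:=\min_{j\le K}\big|y_i-\langle\boldsymbol x_i,\boldsymbol\theta_j\rangle-b_j\big|. \tag{1}$$

This is the linear case of the Colosseum of Mechanisms (CoM) objective of Anonymous (2027), also studied as the min-loss (Ghosh et al., 2022) and as sum-of-minimum optimization (Ding et al., 2024). The CoM paper shows that minimizing (1) optimizes over all $K^n$ segmentations. Its algorithm guarantees stationarity, and it advises running with surplus mechanisms when their number is unknown.

That advice raises a computational question: does a large enough surplus make a good fit easy to find? In $k$-means clustering it helps, since $O(k)$ adaptively sampled centers come within a constant factor of the best $k$ (Aggarwal et al., 2009). In regression, two gains come for free. The first is quantization: $K$ constants give loss $O(n/K^2)$ on bounded responses. The second is interpolation: $\lceil n/d\rceil$ mechanisms fit any responses when the covariates are in general position. Neither uses any structure in the data.

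We show that an efficient algorithm can be denied every other gain, even when two mechanisms fit exactly. Theorem 2.1 makes it NP-hard, under randomized reductions, to tell such data from data on which every $K=o(n/(d\log n))$ mechanisms do essentially no better than quantization. Here $n$ may be any fixed integer power $d^c$ with $c\ge2$.

Earlier lower bounds that we know of stop well short of this range. Yi et al. (2014) and Lauer (2016) prove NP-hardness without a surplus. The closest results with a surplus concern classification. Alekhnovich et al. (2008) use hypergraph coloring to show that an intersection of two halfspaces is hard to learn by an intersection of constantly many. Khot & Saket (2011) extend this to weak learning by any function of constantly many. Under quasi-polynomial reductions, the coloring route reaches $2^{(\log n)^{\Omega(1)}}$ through Khot & Saket (2017). It spends one coordinate per vertex, so it cannot pass $K=d$. For a single mechanism, maximizing the number of exact fits is hard within $n^{1-\varepsilon}$ (Feige & Reichman, 2006). There, however, the remaining observations are unconstrained outliers, whereas we need a second mechanism to fit all of them.

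That requirement is the obstacle. To defeat $d^c$ mechanisms, a spurious mechanism must fit an observation with probability below $d^{-c}$. Taking conjunctions of tests lowers this probability but increases the number of true mechanisms. Taking majorities of tests keeps two mechanisms, but linearizing a majority raises the dimension as fast as the probability falls. We use instead a Boolean gate of degree two that cannot be fixed by fewer than three inputs. The gate is from Ambainis (2006). Iterating such a gate to separate degree from certificate size is the method behind the log-rank separation of Nisan & Wigderson (1995). Our main technical result, Theorem 3.5, shows that the separation survives against arbitrary real parameter vectors, which act as signed measures.

## 2 Establishment of the Quantization Barrier

We begin with data that contain nothing to learn. Let $y$ be uniform on $[0,1]$ and independent of $\boldsymbol x$, and use the $K$ constants $b_j=(2j-1)/(2K)$. For $r\le1/(2K)$, the residual is at most $r$ with probability $2Kr$. The expected loss is $n/(12K^2)$.

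The next theorem says that this performance can be impossible to distinguish efficiently from a perfect fit. Write

$$\Delta_K:=4\sqrt{Kd\log n/n}.$$

**Theorem 2.1.** *Fix an integer $c\ge2$. There is a randomized polynomial-time map from 3-CNF formulas $\varphi$ to datasets $(\boldsymbol x_i,y_i)_{i\le n}$ in $\mathbb Q^d\times[0,1]$, with $n=d^c$ and entries of $O(\log n)$ bits, that has the following properties.*

*(i) If $\varphi$ is satisfiable, there are $\boldsymbol\theta_+,\boldsymbol\theta_-\in\{\pm1\}^d$ such that*

$$y_i=\max\{\langle\boldsymbol x_i,\boldsymbol\theta_+\rangle,\langle\boldsymbol x_i,\boldsymbol\theta_-\rangle\}\quad\text{for all }i. \tag{2}$$

*(ii) If $\varphi$ is unsatisfiable, then with probability $1-o(1)$, for every $K$, every $K$ affine mechanisms and every $r\ge0$,*

$$\frac1n\,\#\{i:\rho_i\le r\}\le 2Kr+\Delta_K. \tag{3}$$

*In both cases the $y_i$ are independent and uniform on $\{1/n,2/n,\dots,1\}$.*

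The bound (3) places no restriction on the size of the fitted parameters. It controls the whole distribution of residuals, so a robust discrepancy offers no escape.

**Corollary 2.2 (Every discrepancy).** *Suppose (3) holds for all $r\ge 0$ and $\Delta_K\le1$. For every nondecreasing $\psi:[0,\infty)\to[0,\infty)$,*

$$\frac1n\sum_i\psi(\rho_i)\ge\int_0^{1-\Delta_K}\psi\Big(\frac u{2K}\Big)\,du.$$

*In particular, $\ell\ge(1-\Delta_K)^3\,n/(12K^2)$.*

Let $Q_K$ be the minimum of (1) over $K$ constant mechanisms. This is the best fit that ignores the covariates.

**Corollary 2.3 (Overshooting).** *Fix $\varepsilon\in(0,1)$. Suppose a randomized polynomial-time algorithm, given any dataset of the form (2), returns with probability at least $2/3$ a number $K\le n^{1-\varepsilon}$ and $K$ affine mechanisms with*

$$\ell\le(1-\varepsilon)\,Q_K. \tag{4}$$

*Then $\mathrm{NP}\subseteq\mathrm{BPP}$.*

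The best two-mechanism loss is zero on these data. So the corollary also rules out approximating that loss within any factor using $n^{1-\varepsilon}$ mechanisms.

**Remark 2.4 (Sharpness).** The value $Q_K$ is attained in polynomial time by dynamic programming (Wang & Song, 2011), so the factor $1-\varepsilon$ cannot be replaced by $1$. Since $n$ constants fit exactly, neither can the exponent. In terms of the dimension, (3) is informative up to $K$ of order $n/(d\log n)$, within a logarithmic factor of interpolation.

## 3 Analysis of the Reduction

The reduction starts from a PCP whose error is polynomially small in its alphabet size.

**Theorem 3.1 (Dinur et al., 2011).** *There are constants $q\in\mathbb N$ and $\gamma>0$, and a polynomial-time map from formulas $\varphi$ to systems of $m\ge|\varphi|$ constraints, with the following properties. Each constraint involves at most $q$ variables over an alphabet $\Sigma$ with $\log|\Sigma|=\Theta(\sqrt{\log m})$. If $\varphi$ is satisfiable, so is the system. Otherwise no assignment satisfies more than a fraction $|\Sigma|^{-\gamma}$ of the constraints.*

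By adding symbols that violate every constraint and halving $\gamma$, we may take $|\Sigma|$ to be a power of two. We identify symbols with strings of $\pm1$ bits. Put $a:=\lceil q(1+2/\gamma)\rceil$, and fix a constant $h$ with

$$3^h/2\ge c\,(a+3)(h+2)\,2^h. \tag{5}$$

The remaining parameters are

$$L:=2^h,\quad D:=(h+2)L,\quad A:=m^a,\quad R:=\lceil\log^2m\rceil,\quad \tau:=(2A)^{-2L},\quad d:=m^{(a+3)D},\quad n:=d^c.$$

By (5), $m^{-3^h/2}\le1/n$. Padding $\varphi$ if necessary, we assume throughout that $m$ is large in terms of the constants. All proofs are in the appendices.

### 3.1 Mechanisms as Signed Measures

Let $t:=\lceil2\log m/(\gamma\log|\Sigma|)\rceil$. Draw $m^2$ independent, uniformly random $t$-tuples of constraints, as in the amplification of Zuckerman (1996). The variables occurring in one tuple form a *window*. Windows are counted with multiplicity.

**Lemma 3.2.** *With probability at least $1-2^{-5m}$, every set of at most $|\Sigma|^{-\gamma/2}m$ constraints contains at most $6m$ of the tuples.*

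A *patch* is a window or the variable set of one constraint. There are at most $2m^2$ patches, and each has at most $|\Sigma|^{qt}\le A$ assignments.

Let $\Omega$ be the set of pairs $(w,\sigma)$, where $w$ assigns a symbol to every variable and $\sigma\in\{\pm1\}$ is one extra bit. A function on $\Omega$ has *degree at most $k$* if it is a sum of functions that each depend only on $\sigma$ and at most $k$ patches. The degree of a product is at most the sum of the degrees.

The functions of degree at most $D$ are spanned by the characters $\chi_S$, where $\chi_S$ is the product of the bits in $S$, and $S$ ranges over sets of bits drawn from $\sigma$ and at most $D$ patches. There are at most $2(2m^2A)^D\le d$ such sets. They index the coordinates of $\mathbb R^d$; any leftover covariate coordinates will be zero.

A parameter vector $\boldsymbol\theta\in\mathbb R^d$ defines a signed measure on $\Omega$ by $\mu_{\boldsymbol\theta}(\omega):=|\Omega|^{-1}\sum_S\theta_S\chi_S(\omega)$. If $\boldsymbol x$ is the coefficient vector of a function $X$ of degree at most $D$, orthogonality of the characters gives

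$$\langle\boldsymbol x,\boldsymbol\theta\rangle=\sum_{\omega\in\Omega}X(\omega)\,\mu_{\boldsymbol\theta}(\omega). \tag{6}$$

The only property of signed measures that we use is *splitting*: if an event $E$ is partitioned into at most $N$ parts, some part $E'$ has $|\mu(E')|\ge|\mu(E)|/N$.

A *box* is an event described by a list of at most $2L$ patches and a prescribed assignment on each. It is *violating* if its list includes a constraint with an assignment that violates it. Given $\mu$, a box $B$ has *level $i$* if its list has at most $2i$ patches and $|\mu(B)|\ge A^{-2i}$.

For a box $B$ of level $i<L$, a window $W$ is *rich for $B$* if there are $R$ boxes of level $i+1$ whose lists extend that of $B$, include $W$, and prescribe pairwise distinct assignments on $W$.

The soundness statements use two assumptions:

(A1) $\varphi$ is unsatisfiable.

(A2) The windows have the property in Lemma 3.2.

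**Lemma 3.3 (Branching).** *Under (A1–2), let $\mu$ be a signed measure with $|\mu(B')|<A^{-2L}$ for every violating box $B'$. For each box $B$ of level $i<L$, all but at most $6m$ windows are rich for $B$.*

The proof decodes short lists from a linear-algebraic solution, in the manner of Arora et al. (1997). A random window thus fails with probability at most $6/m$. This is still far larger than $1/d$.

### 3.2 From One Window to a Circuit

The amplification uses the gate

$$\Gamma(z_1,z_2,z_3,z_4):=\tfrac12(z_1z_2+z_2z_3+z_3z_4-z_4z_1).$$

**Lemma 3.4.** *$\Gamma$ maps $\{\pm1\}^4$ to $\{\pm1\}$. After any two inputs are fixed, it still takes both values.*

A *random circuit* is built on the complete $4$-ary tree of height $h$. Each leaf $\nu$ independently receives a uniformly random window $W_\nu$ and a uniformly random table $f_\nu:\Sigma^{W_\nu}\to\{\pm1\}$. The leaf computes $g_\nu(w):=f_\nu(w|_{W_\nu})$. Each internal node applies $\Gamma$ to its four children. A node of height $j$ therefore computes a function of degree at most $2^j$. Write $g$ for the function at the root.

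A *skeleton* is a subtree that contains the root and exactly two children of each of its nodes of positive height. It has $L$ leaves. Its *side nodes* are the children of its nodes that it omits. For each $j<h$ there are $2^{h-j}$ side nodes of height $j$. So there are $2L-2$ side nodes, and their degrees sum to at most $hL$.

Values at the side nodes and at the skeleton leaves determine a value at the root. Applying Lemma 3.4 from the root downward gives the following property.

> **(Control)** Whatever values the side nodes take, either value at the root is produced by some choice of values at the skeleton leaves.

The *forbidden events* of a circuit are of two types.

1. Every violating box is forbidden.
2. Take a skeleton and a box whose list includes the windows at all leaves of that skeleton. Prescribe, in addition, the values of the side nodes and of $\sigma$. These prescriptions and the tables determine a root value. The resulting event is forbidden if that value is $-\sigma$.

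The indicator of a forbidden event has degree at most $2L+hL=D$.

**Theorem 3.5 (Amplification).** *Under (A1–2), fix a signed measure $\mu$ with $\mu(\Omega)=1$. With probability at least $1-m^{-3^h/2}$ over the circuit, some forbidden event $E$ has $|\mu(E)|\ge\tau$.*

The dimension is $m^{O(h2^h)}$, while the failure probability is $m^{-3^h/2}$. This difference in growth is what allows $K$ to exceed every fixed power of $d$.

### 3.3 The Sampling Algorithm and Its Guarantee

A random linear combination merges all forbidden events of a circuit into one observation. Combining equations linearly to express their conjunction is standard (Arora et al., 1997).

**Algorithm 1** (Two-mechanism data)

1. Build the constraint system of $\varphi$ and draw the windows.
2. For $i=1,\dots,n$, independently:
   - Draw a random circuit and list its forbidden events.
   - Draw $y_i$, and one weight $\xi_E$ for each listed event, independently and uniformly from $\{1/n,\dots,1\}$.
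   - Let $\boldsymbol x_i$ be the coefficient vector of
   $$X_i:=y_i-\frac n\tau\sum_E\xi_E\mathbb 1_E. \tag{7}$$
3. Return $(\boldsymbol x_i,y_i)_{i\le n}$.

If $w$ satisfies the system, then $(w,g(w))$ lies in no forbidden event. The two points $(w,+1)$ and $(w,-1)$ will be the two true mechanisms. When no such $w$ exists, each mechanism does essentially no better than a constant.

**Lemma 3.6.** *Under (A1–2), for every fixed $\boldsymbol\theta$, $b$ and $r\ge0$, an observation drawn in Step 2 satisfies*

$$\mathbb P\big(|y-\langle\boldsymbol x,\boldsymbol\theta\rangle-b|\le r\big)\le2r+3/n.$$

Uniform convergence over $(\boldsymbol\theta,b,r)$ then yields Theorem 2.1.

## 4 A Consequence for Two Halfspaces

The epigraph of the maximum in (2) is an intersection of two halfspaces. Theorem 2.1 therefore transfers to classification.

**Theorem 4.1.** *Fix $\varepsilon\in(0,1/2)$. Given $N$ labelled points in dimension at most $N^\varepsilon$, it is NP-hard under randomized reductions to distinguish the following cases.*

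*(i) An intersection of two halfspaces labels every point correctly.*

*(ii) Every Boolean function of at most $N^{1-\varepsilon}$ halfspaces labels at most a fraction $1/2+\varepsilon$ of the points correctly.*

This raises the number of halfspaces in the theorem of Khot & Saket (2011) from a constant to $N^{1-\varepsilon}$. Since $\varepsilon$ is arbitrary, it covers every polynomial in the dimension.

## 5 Discussion

The barrier applies to every polynomial-time optimizer of (1), whatever its initialization, restarts or pruning. It also identifies $Q_K$ as a baseline for a $K$-mechanism fit. A loss far below the single-mechanism loss does not by itself show that any mechanism has been found.

The result has two limits. First, it is a worst-case statement. Its covariates are polynomially large compared with the responses, and the losing mechanism may predict far outside $[0,1]$. Gaussian designs admit polynomial-time algorithms for max-affine regression under suitable conditions (Zhou, 2026).

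Second, the fitted mechanisms must be affine. Data from two linear mechanisms satisfy a quadratic equation that is monic in $y$, and such an equation can be found by linear algebra (Vidal et al., 2003). Its two roots are functions of $\boldsymbol x$, generally nonlinear, that together fit every observation. So on these data it is easy to find two mechanisms of a richer form, and hard to find $n^{1-\varepsilon}$ of the correct form.

## A Supplementary Material for the Windows

**Proof of Lemma 3.2.** Fix a set of at most $|\Sigma|^{-\gamma/2}m$ constraints. A random tuple lies inside it with probability at most $|\Sigma|^{-\gamma t/2}\le1/m$. The probability that $6m$ or more tuples do so is at most

$$\binom{m^2}{6m}m^{-6m}\le(e/6)^{6m}\le2^{-6m}.$$

Take a union bound over the at most $2^m$ sets. □

**Proof of Lemma 3.3.** For each constraint $e$, split $B$ according to the assignment on the variables of $e$. This gives an assignment $\alpha_e$ and a box

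$$B_e:=B\cap\{w|_e=\alpha_e\},\qquad|\mu(B_e)|\ge A^{-2i-1}\ge A^{-2L}.$$

The list of $B_e$ has at most $2i+1\le2L$ patches. By hypothesis $B_e$ is not violating, so $\alpha_e$ satisfies $e$.

For each variable $v$, let $\Lambda_v:=\{\alpha_e(v):e\text{ involves }v\}$. Call a constraint *poor* if all its variables have $|\Lambda_v|<R$. Assign each variable an independent uniform element of $\Lambda_v$. A poor constraint $e$ receives $\alpha_e$, and is thus satisfied, with probability at least $R^{-q}$. By (A1), the fraction of poor constraints is at most

$$R^q|\Sigma|^{-\gamma}\le|\Sigma|^{-\gamma/2}.$$

The inequality holds for large $m$ because $|\Sigma|=2^{\Theta(\sqrt{\log m})}$.

By (A2), at most $6m$ tuples consist only of poor constraints. Every other window $W$ contains a variable $v$ with $|\Lambda_v|\ge R$. Choose $R$ constraints $e$ with distinct values $\alpha_e(v)$. Split each of these $B_e$ according to the assignment on $W$, and keep a part of absolute mass at least $A^{-2i-2}$.

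Each kept part is a box of level $i+1$. It has nonzero mass, so it is nonempty, and its assignment on $W$ agrees with $\alpha_e$ at $v$. The $R$ assignments on $W$ are therefore distinct. □

## B Proof of the Amplification Theorem

**Proof of Lemma 3.4.** We have

$$2\Gamma=z_2(z_1+z_3)+z_4(z_3-z_1)=z_1(z_2-z_4)+z_3(z_2+z_4).$$

In each expression one parenthesis is $0$ and the other is $\pm2$. So $\Gamma$ is $\pm1$-valued, and it is nonconstant after fixing $\{z_1,z_3\}$ or $\{z_2,z_4\}$. If any other pair is fixed, the product of the two free inputs keeps its coefficient $\pm1/2$. The restriction is again nonconstant. □

**Proof of Theorem 3.5.** If some violating box has absolute mass at least $A^{-2L}\ge\tau$, it serves for every circuit. Assume there is none, so that Lemma 3.3 applies. For each box of each level, and each window rich for it, fix in advance one choice of the $R$ extensions.

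A *box tree of depth $i$* is a complete $R$-ary tree with root $\Omega$ whose vertices at depth $k\le i$ are boxes of level $k$. Each layer $k\ge1$ is labelled by a circuit leaf $\nu_k$. The children of a box at depth $k-1$ extend it and prescribe distinct assignments on $W_{\nu_k}$. Since $\mu(\Omega)=1$, the single vertex $\Omega$ is a box tree of depth $0$.

**Growing a box tree.** Define a procedure $\mathrm{Grow}(\nu,\mathcal T)$, where $\nu$ is a circuit node of height $j$ and $\mathcal T$ is a box tree of depth at most $L-2^j$. The procedure reads the windows below $\nu$ and never reads a table.

- Suppose $\nu$ is a leaf. The call succeeds if $W_\nu$ is rich for every deepest box of $\mathcal T$. It then returns $\mathcal T$ with the chosen extensions attached as a new layer, labelled $\nu$.
- Suppose $\nu$ is internal. Call Grow on its children from left to right, passing the current tree, which is initially $\mathcal T$. A successful call replaces the current tree by its output, and a failed call leaves it unchanged. At the second success, stop and return the current tree. If there is no second success, fail.

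By induction on $j$, a successful call adds exactly $2^j$ layers, labelled by the leaves of a skeleton of the subtree at $\nu$. A child is called with depth at most $(L-2^j)+2^{j-1}=L-2^{j-1}$, so every recursive call meets the depth requirement.

**The probability of failure.** Let $p_j$ be the largest failure probability of a call at height $j$, over all fixed admissible inputs. An input has at most $R^L$ deepest boxes. Lemma 3.3 and a union bound give $p_0\le6R^L/m$.

An internal call fails only if at least three children are called and fail. Condition on the windows below the children to the left of a given child. These determine whether that child is called and what its input is, and they are independent of the windows below it. The conditional probability that it is called and fails is therefore at most $p_{j-1}$. Summing over the four triples of children gives $p_j\le4p_{j-1}^3$, that is, $2p_j\le(2p_{j-1})^3$. Hence, for large $m$,

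$$p_h\le\tfrac12\,(12R^L/m)^{3^h}\le\tfrac12\,m^{-3^h/2}. \tag{8}$$

**Choosing targets.** Suppose the call at the root, with input $\Omega$, succeeds. It returns a box tree of depth $L$ whose layers are labelled by the leaves $\nu_1,\dots,\nu_L$ of a skeleton. Condition on the windows at all leaves, and on the tables at all leaves outside this skeleton. This fixes the box tree and the functions computed by the side nodes. The tables $f_{\nu_1},\dots,f_{\nu_L}$ remain independent and uniform.

Split each deepest box $B$ according to the $2L-2$ side-node values and $\sigma$. Keep a part $E_B$ with

$$|\mu(E_B)|\ge A^{-2L}\,2^{-(2L-1)}\ge\tau.$$

By (Control), some vector $\boldsymbol u(B)\in\{\pm1\}^L$ of skeleton-leaf values, together with the side values of $E_B$, produces the root value $-\sigma$. Let $\beta_k(B)$ be the assignment that $B$ prescribes on $W_{\nu_k}$. Then $E_B$ is forbidden whenever

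$$f_{\nu_k}(\beta_k(B))=u_k(B)\quad\text{for }k=1,\dots,L. \tag{9}$$

Neither $E_B$ nor $\boldsymbol u(B)$ depends on the remaining tables.

**Hitting a target.** Color each deepest box $B$ by $\boldsymbol u(B)$. Working upward, give every other box a most frequent color among its children. Let $\boldsymbol u$ be the color of the root. There are $2^L$ colors, so each internal box of color $\boldsymbol u$ has at least $R/2^L$ children of that color.

Now walk down from the root. At step $k$, reveal $f_{\nu_k}$ and move to a child of color $\boldsymbol u$ whose assignment on $W_{\nu_k}$ is mapped to $u_k$. The current box depends only on earlier tables, and its children prescribe distinct assignments. So the step is impossible with conditional probability at most $2^{-R/2^L}$.

If all $L$ steps succeed, the final box satisfies (9). The walk fails with probability at most

$$L\,2^{-R/2^L}\le\tfrac12\,m^{-3^h/2},$$

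because $R\ge\log^2m$ and $L$ is constant. Adding this to (8) proves the theorem. □

## C Supplementary Material for the Sampling Algorithm

**Proof of Lemma 3.6.** We may assume $2r\le1$. If $U$ is uniform on $\{1/n,\dots,1\}$ and $\lambda\ne0$, then for every $s$,

$$\mathbb P(|\lambda U-s|\le r)\le2r/|\lambda|+1/n. \tag{10}$$

Write $\mu=\mu_{\boldsymbol\theta}$. By (6) and (7),

$$y-\langle\boldsymbol x,\boldsymbol\theta\rangle-b=(1-\mu(\Omega))\,y+\frac n\tau\sum_E\xi_E\,\mu(E)-b.$$

Suppose $|\mu(\Omega)|\le1/n$. Condition on everything except $y$. By (10), the probability is at most $2r/(1-1/n)+1/n\le2r+3/n$.

Suppose $|\mu(\Omega)|>1/n$. Apply Theorem 3.5 to $\mu/\mu(\Omega)$. Except with probability $1/n$, the circuit has a forbidden event $E$ with $|\mu(E)|\ge\tau/n$. The coefficient of $\xi_E$ then has absolute value at least $1$. Condition on everything except $\xi_E$ and apply (10). The total probability is at most $2r+2/n$. □

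**Proof of Theorem 2.1.**

**Running time.** The numbers of patches and of assignments to a patch are polynomial in $m$, and $h$ is constant. So the tables and the list of forbidden events have polynomial size. Each forbidden event depends only on $\sigma$ and at most $2L+4^h$ patches, hence on $O(\log m)$ bits. Its character expansion can be computed by enumeration. The coefficients lie in $[-1,1]$ and have power-of-two denominators of size $m^{O(1)}$. Thus Algorithm 1 runs in polynomial time, and its entries have $O(\log n)$ bits.

**Satisfiable case.** Let $w$ satisfy the system. Put $(\boldsymbol\theta_\pm)_S:=\chi_S(w,\pm1)$, and set leftover coordinates to $1$. Since $X_i$ has degree at most $D$,

$$\langle\boldsymbol x_i,\boldsymbol\theta_\pm\rangle=X_i(w,\pm1)\le y_i.$$

Let $g$ be the root function of the $i$th circuit. The point $(w,g(w))$ lies in no violating box. It also lies in no forbidden event of the second type, since $g=-\sigma$ throughout such an event. Hence $X_i(w,g(w))=y_i$, which proves (2).

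**Unsatisfiable case.** Condition on windows satisfying (A2). The observations are then independent with a common law $P$; let $P_n$ be their empirical law. We use the relative Vapnik–Chervonenkis inequality (Boucheron et al., 2005, Theorem 5.1). For a class of sets with shatter function $\mathcal S$, with probability at least $1-\delta$, every set $G$ in the class satisfies

$$P_n(G)-P(G)\le2\sqrt{P_n(G)\,\frac{\log\mathcal S(2n)+\log(4/\delta)}n}.$$

Apply it with $\delta=1/n$ to the slabs $\{|y-\langle\boldsymbol x,\boldsymbol\theta\rangle-b|\le r\}$. A slab is an intersection of two halfspaces in $\mathbb R^{d+1}$, so $\mathcal S(2n)\le(2n+1)^{2(d+2)}$. The numerator is thus at most $3d\log n$ for large $m$. By Lemma 3.6, the number $M$ of observations in any slab of half-width $r$ satisfies

$$M-\sqrt{12Md\log n}\le2rn+3. \tag{11}$$

The left side is convex in $M$ and vanishes at $0$. So (11) also holds for every number between $0$ and $M$.

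Given $K$ mechanisms, assign each observation with $\rho_i\le r$ to one mechanism that is within $r$ of it. Let $M_j$ be the number assigned to mechanism $j$. Each $M_j$ satisfies (11), and $\sum_jM_j\le n$. Summing and applying Cauchy–Schwarz gives

$$\frac1n\sum_jM_j\le2Kr+\frac{3K}n+\sqrt{\frac{12Kd\log n}n}.$$

For $K\le n$ and $d\log n\ge36$, the last two terms sum to at most $\Delta_K$. For $K>n$, (3) is trivial. The total failure probability is at most $2^{-5m}+1/n$. □

## D Proofs of the Consequences

**Proof of Corollary 2.2.** Let $\kappa(u)$, for $u\in(0,1]$, be the empirical quantile function of the $\rho_i$. At least a fraction $u$ of the residuals are at most $\kappa(u)$. So (3) gives $\kappa(u)\ge(u-\Delta_K)/(2K)$. Therefore

$$\frac1n\sum_i\psi(\rho_i)=\int_0^1\psi(\kappa(u))\,du\ge\int_{\Delta_K}^1\psi\Big(\frac{u-\Delta_K}{2K}\Big)\,du.$$

Taking $\psi(r)=r^2$ gives the bound on $\ell$. □

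**Proof of Corollary 2.3.** Apply Theorem 2.1 with $c=\lceil2/\varepsilon\rceil$. Then $d\le n^{\varepsilon/2}$, so $\Delta_K=o(1)$ uniformly for $K\le n^{1-\varepsilon}$. Run the supposed algorithm for its polynomial time bound. Accept $\varphi$ exactly when the output has $K\le n^{1-\varepsilon}$ and satisfies (4), which can be checked in polynomial time. A satisfiable formula is accepted with probability at least $2/3$.

Let $\varphi$ be unsatisfiable. With probability $1-o(1)$, Corollary 2.2 gives $\ell\ge(1-o(1))\,n/(12K^2)$ for every admissible output.

To bound $Q_K$, let $H_K(y)$ be $4K^2$ times the squared distance from $y$ to the nearest of the points $(2j-1)/(2K)$, $j\le K$. On $[0,1]$, this function takes values in $[0,1]$, is $4K$-Lipschitz, and has integral $1/3$. Hence $\mathbb E H_K(y_i)\le1/3+4K/n$. By Hoeffding's inequality and a union bound, with probability at least $1-ne^{-2\sqrt n}$,

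$$Q_K\le\frac n{4K^2}\Big(\frac13+\frac{4K}n+n^{-1/4}\Big)=(1+o(1))\,\frac n{12K^2}$$

for all $K\le n^{1-\varepsilon}$. Thus (4) fails and $\varphi$ is rejected with probability $1-o(1)$. This places 3-SAT in BPP. □

**Proof of Theorem 4.1.** Apply Theorem 2.1 with $c=\lceil2/\varepsilon\rceil$. Label each $(\boldsymbol x_i,y_i)$ positive and each $(\boldsymbol x_i,y_i-1/n)$ negative. This gives $N=2n$ points in dimension $d+1\le N^\varepsilon$.

In the satisfiable case, the intersection of the two halfspaces $y\ge\langle\boldsymbol x,\boldsymbol\theta_\pm\rangle$ labels every point correctly.

In the unsatisfiable case, suppose a halfspace separates the two points of pair $i$. Its defining inequality has a nonzero coefficient on $y$. Its boundary is therefore the graph of an affine function whose value at $\boldsymbol x_i$ is within $1/n$ of $y_i$. By (3), any $K\le N^{1-\varepsilon}$ halfspaces separate at most a fraction $2K/n+\Delta_K=o(1)$ of the pairs. A function of these halfspaces gives the same label to both points of each remaining pair, and so errs on one of them. Its accuracy is at most $1/2+o(1)$. □
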